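\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage{algorithm,algpseudocode}

\newcommand{\asc}{ASC\xspace}
\newcommand{\fdyn}{\texttt{FedDyn}\xspace}
\newcommand{\scaf}{\texttt{SCAFFOLD}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Er}{\mathbb{E}_r}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{One Inequality for FedDyn and SCAFFOLD\\ under Averaged Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the two main theorems of Dai and Yan, which
provide Lyapunov recursions for \fdyn and \scaf under partial participation
when the local objectives are convex and only their average is strongly convex.
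In both methods, the drift of a client and the step it reports are multiples of
partial sums of the same corrected gradients. A single estimate of these sums
gives one inequality that covers both algorithms. The proof needs no recursion
for the client drift, and it deduces the inexact case of \fdyn from the exact
step. We recover both theorems with their original Lyapunov functions and
contraction factors, and with smaller error terms. For \scaf, we also remove
the restriction of the local stepsize by the factor $\sqrt{\mu/L}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning, a server fits a model to data that stay with $N$
clients~\cite{mcmahan}. The task is to minimize
\[
\bar f(x)=\frac1N\sum_{i=1}^N f_i(x),
\]
where only client $i$ has access to $f_i$, and only $s$ of the clients are
contacted in a given round. Since the $f_i$ differ, local work pulls the clients
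in different directions. \fdyn~\cite{acar} and \scaf~\cite{karimireddy} offset
this pull by storing a gradient estimate at each client. A client then takes one
corrected proximal step in \fdyn, and $K$ corrected stochastic gradient steps in
\scaf.

Dai and Yan~\cite{daiyan} analyzed both methods under \emph{averaged strong
convexity} (\asc), which asks for convexity of each $f_i$ and strong convexity
of $\bar f$ alone. Their main results are a one-round Lyapunov recursion for
each method~\cite[Theorems~4 and~6]{daiyan}, proved by two separate arguments.
The argument for \fdyn carries the subproblem error through the whole descent
estimate. The argument for \scaf sets up and solves a second recursion, over the
local steps, to control the client drift.

We show that both complications can be avoided. Our contributions are the
following.
\begin{enumerate}
\item \textbf{A common inequality.}
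Lemma~\ref{lem:key} bounds the progress of one round, whether the local steps
are implicit or explicit. Its proof uses the same estimate for the drift and for
the second moment of the step.

\item \textbf{\fdyn without error tracking.}
The exact method is the case $K=1$ of the lemma. The subproblem error is added
once, to the finished inequality.

\item \textbf{\scaf without a drift recursion.}
The hypothesis of the lemma can be read off from the local update. The resulting
theorem holds for a wider range of stepsizes than that of~\cite{daiyan}.
\end{enumerate}

Section~\ref{sec:related} discusses earlier analyses and the ideas we take from
them. Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:theory}
states the results, and Section~\ref{sec:conclusion} concludes. The complete
proofs are in Appendices~\ref{app:lemmas}--\ref{app:scaffold}.

\section{Related Work}
\label{sec:related}

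The closest work is~\cite{daiyan}. The Lyapunov functions and contraction
factors below are theirs. We also follow them in using the three-point
inequality~\eqref{eq:three}, which is their Lemma~3 and which we derive in one
line from a textbook bound. It is a relative of the perturbed strong convexity
inequality of~\cite{karimireddy} and of the three-point identity
of~\cite{chenteboulle}.

With exact subproblem solutions, \fdyn is a minibatch form of
\texttt{Point-SAGA}~\cite{defazio}. Condat and Richt\'arik~\cite{condat} give a
short analysis of that method, which needs every $f_i$ to be strongly convex.
Our Lemma~\ref{lem:sampling} is the sampling computation used there and
in~\cite{daiyan}. Traor\'e et al.~\cite{traore} treat variance-reduced proximal
steps as implicit gradient steps, as we do. They prove linear convergence for
convex components whose average satisfies the Polyak--\L ojasiewicz condition,
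with one exact proximal step per iteration. The linear rate for the
relative-error variant of \fdyn in~\cite{daipanyan} assumes strongly convex
local objectives.

The original analysis of \scaf~\cite{karimireddy} uses separate lemmas for the
variance of the update, the lag of the control variates, and the client drift.
Later work studies linear speedup under full participation~\cite{mangold} and
Hessian similarity for a different choice of control
variates~\cite{tovmasyan}. Wang et al.~\cite{wang} relate \fdyn and \scaf
through a common primal--dual algorithm. These works do not give the recursions
considered here.

Our treatment of the drift adapts an idea from the analysis of random
reshuffling by Mishchenko, Khaled, and Richt\'arik~\cite{mishchenko}. They bound
the movement within an epoch by quantities evaluated along that epoch, and
absorb those quantities into negative terms of the descent inequality. Bounding
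a deviation by past gradients is also the mechanism of the error-feedback
framework~\cite{stich}. What we add is that, with the control variates of \fdyn
and \scaf, a single such quantity controls every term of the Lyapunov recursion
for both methods.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation.}
We work in $\mathbb R^d$ with the Euclidean norm and put $[N]=\{1,\dots,N\}$.
In round $r$, the server draws $S^r$ uniformly from the $s$-element subsets of
$[N]$, independently of the past. The $\sigma$-field $\mathcal F_r$ is generated
by the sampled sets and local iterates of rounds $0,\dots,r-1$, and
$\Er=\E[\,\cdot\mid\mathcal F_r]$. Client $i$ stores a vector $\lambda_i^r$, and
the server keeps the mean $h^r=\frac1N\sum_i\lambda_i^r$. The initial vectors
$\lambda_i^0$ are arbitrary here; in~\cite{daiyan} they are zero.

\begin{assumption}[Smoothness]\label{ass:smooth}
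Every $f_i$ is differentiable, and $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[\asc]\label{ass:asc}
Every $f_i$ is convex, and $\bar f$ is $\mu$-strongly convex with $\mu>0$.
\end{assumption}

Thus $\mu\le L$, and $\bar f$ has a unique minimizer $x^*$. The only result we
quote is the following~\cite[Theorem~2.1.5]{nesterov}: if $f$ is convex with an
$L$-Lipschitz gradient, then for all $u,z$,
\begin{equation}\label{eq:textbook}
\frac1{2L}\|\nabla f(u)-\nabla f(z)\|^2
\le f(u)-f(z)-\langle\nabla f(z),u-z\rangle
\le\frac L2\|u-z\|^2 .
\end{equation}

\noindent\textbf{Centering.}
Move the origin to $x^*$, subtract from each $f_i$ its tangent affine function
at $x^*$, and subtract $\nabla f_i(x^*)$ from $\lambda_i^r$ and from the
stochastic gradients of client $i$. This preserves the assumptions and the
differences $\nabla f_i-\lambda_i^r$. It also preserves $h^r$, since
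$\nabla\bar f(x^*)=0$. Both algorithms and both Lyapunov functions below are
therefore unchanged. In the lemmas and in all proofs we accordingly assume
\begin{equation}\label{eq:center}
x^*=0,\qquad f_i(0)=0,\qquad\nabla f_i(0)=0,
\qquad\text{so that}\qquad 2\bar f(x)\ge\mu\|x\|^2 .
\end{equation}

\noindent\textbf{A random participant.}
Given $S^r$, let $I$ be uniform on $S^r$ and independent of everything else.
Then $\Er[w_I]=\Er[\frac1s\sum_{i\in S^r}w_i]$ for any integrable client
quantities $w_i$, and $I$ is uniform on $[N]$ given $\mathcal F_r$. Hence the
correction $v\coloneqq\lambda_I^r-h^r$ satisfies
\begin{equation}\label{eq:v}
\Er v=0,\qquad
\Er\|v\|^2\le\Lambda\coloneqq\frac1N\sum_{i=1}^N\|\lambda_i^r\|^2 .
\end{equation}

\section{A Unified Analysis under Averaged Strong Convexity}
\label{sec:theory}

Both theorems come from the next lemma. It describes a client that starts from
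the server point $x$, evaluates gradients at points $z_k$ with noise $\xi_k$,
and proposes the new point $x-P_K$.

\begin{lemma}[One-Round Inequality]\label{lem:key}
Let Assumptions~\ref{ass:smooth}--\ref{ass:asc} and~\eqref{eq:center} hold. Let
$x$ be $\mathcal F_r$-measurable, $\eta>0$, and $K\ge1$. For $0\le k<K$, let
$z_k,\xi_k$ be random vectors with $\Er\|z_k\|^2<\infty$,
$\Er[\xi_k\mid I,\xi_0,\dots,\xi_{k-1}]=0$, and $\Er\|\xi_k\|^2\le\sigma^2$. Put
\[
P_j\coloneqq\frac\eta K\sum_{k<j}\bigl(\nabla f_I(z_k)+\xi_k-v\bigr)
\quad(0\le j\le K),
\qquad
G\coloneqq\frac1K\sum_{k<K}\Er\|\nabla f_I(z_k)\|^2 .
\]
If $\Er\|z_k-x\|^2\le\max_j\Er\|P_j\|^2$ for every $k$, then, with
$b\coloneqq2\eta^2(1+\eta L)$,
\begin{equation}\label{eq:key}
\Er\|x-P_K\|^2+\Bigl(\frac\eta L-b\Bigr)G
\le(1-\eta\mu)\|x\|^2+b\Bigl(\Lambda+\frac{\sigma^2}K\Bigr).
\end{equation}
\end{lemma}

\noindent\textbf{Proof strategy.}
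A round produces three quantities that must be controlled: the step, the drift
$z_k-x$, and the new control variate. All three are built from the gradients at
the points $z_k$, so all three are bounded in terms of $G$, $\Lambda$, and
$\sigma^2/K$. Together they cost $\mathcal O(\eta^2)G$, while convexity and
smoothness supply a gain of $(\eta/L)G$. Thus $G$ cancels, and we never need to
estimate it. Lemma~\ref{lem:key} is proved in Appendix~\ref{app:lemmas}.

\subsection{FedDyn}

Algorithm~\ref{alg:fdyn} gives one round of \fdyn with penalty $\gamma>0$ and
tolerance $\epsilon^{r+1}\ge0$.

\begin{algorithm}[ht]
\caption{\fdyn, round $r$}\label{alg:fdyn}
\begin{algorithmic}[1]
\State The server samples $S^r$ and sends $y^r=x^r-h^r/\gamma$.
\State Each $i\in S^r$ finds $x_i^{r+1}$ with
$\|x_i^{r+1}-z_i^{r+1}\|\le\epsilon^{r+1}$, where
\[
z_i^{r+1}=\arg\min_z\Bigl\{f_i(z)-\langle\lambda_i^r,z-y^r\rangle
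+\frac\gamma2\|z-y^r\|^2\Bigr\}.
\]
\State Each $i\in S^r$ sets $\lambda_i^{r+1}=\lambda_i^r-\gamma(x_i^{r+1}-y^r)$;
the others keep $\lambda_i^{r+1}=\lambda_i^r$.
\State The server sets $x^{r+1}=\frac1s\sum_{i\in S^r}x_i^{r+1}$ and
$h^{r+1}=\frac1N\sum_i\lambda_i^{r+1}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\fdyn under \asc]\label{thm:fdyn}
Let Assumptions~\ref{ass:smooth}--\ref{ass:asc} hold. For
$\theta_1,\theta_2\ge0$, put
\[
\psi^r\coloneqq\|x^r-x^*\|^2+A_1\sum_{i=1}^N\|\lambda_i^r-\nabla f_i(x^*)\|^2,
\qquad
A_1\coloneqq\frac1s\Bigl[\frac1{(1+\theta_2)\gamma L}
-\frac{3+\theta_1}{\gamma^2}\Bigr].
\]
\noindent\textbf{(i) Inexact solutions.}
If $\theta_2>0$ and $\gamma\ge2(3+\theta_1)(1+\theta_2)L+N\mu/(2s)$, then
$A_1>0$ and, for all $r$,
\[
\Er\psi^{r+1}\le\Bigl(1-\frac\mu{2\gamma}\Bigr)\psi^r+A_2(\epsilon^{r+1})^2,
\qquad A_2\coloneqq\frac\gamma{\theta_2L}+\frac{2\gamma}\mu .
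\]
\noindent\textbf{(ii) Exact solutions.}
If all tolerances are zero, $\theta_1=\theta_2=0$, and $\gamma\ge6L+N\mu/s$,
then $A_1>0$ and, for all $r$,
\[
\Er\psi^{r+1}\le\Bigl(1-\frac\mu\gamma\Bigr)\psi^r .
\]
\end{theorem}

Appendix~\ref{app:feddyn} contains the proof.

\smallskip
\noindent\textbf{Consequences of the recursions.}
In case~(ii), $\E\sum_r\psi^r<\infty$, so $x^r\to x^*$ almost surely. With
$\gamma=6L+N\mu/s$, the accuracy $\E\|x^R-x^*\|^2\le\epsilon$ is reached after
\begin{equation}\label{eq:rounds}
R=\mathcal O\Bigl(\Bigl(\frac L\mu+\frac Ns\Bigr)\log\frac1\epsilon\Bigr)
\end{equation}
rounds. In case~(i), the tolerances $(\epsilon^r)^2=\mu\epsilon/(4\gamma A_2)$
give $\E\psi^R\le(1-\frac\mu{2\gamma})^R\psi^0+\frac\epsilon2$. Hence
\eqref{eq:rounds} holds again for $\theta_1=\theta_2=1$ and $\gamma=16L+N\mu/s$.

\begin{remark}
Theorem~\ref{thm:fdyn} contains~\cite[Theorem~4]{daiyan}. The Lyapunov
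functions, the ranges of $\gamma$, and the contraction factors agree, and their
$A_2$ has the additional term $\frac12(1+1/\theta_1)$. For exact solutions, the
case $K=1$ of Lemma~\ref{lem:key} is essentially their computation. The
difference lies in part~(i). Their proof lets the error enter the drift, the
gradient term, and the inner product. Here the descent estimate sees only the
exact minimizer, and $\theta_1$ is kept only to match their statement.
\end{remark}

\subsection{SCAFFOLD}

Algorithm~\ref{alg:scaf} gives one round of \scaf with $K$ local steps, local
stepsize $\eta_l>0$, and global stepsize $\eta_g$.

\begin{algorithm}[ht]
\caption{\scaf, round $r$}\label{alg:scaf}
\begin{algorithmic}[1]
\State The server samples $S^r$ and sends $(y^r,h^r)$.
\State Each $i\in S^r$ starts from $x_i^{r,0}=y^r$ and computes
\[
x_i^{r,k+1}=x_i^{r,k}-\eta_l\bigl(g_i(x_i^{r,k})-\lambda_i^r+h^r\bigr),
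\qquad 0\le k<K .
\]
\State Each $i\in S^r$ sets $\lambda_i^{r+1}=\frac1K\sum_{k<K}g_i(x_i^{r,k})$;
the others keep $\lambda_i^{r+1}=\lambda_i^r$.
\State The server sets
$y^{r+1}=y^r+\frac{\eta_g}s\sum_{i\in S^r}(x_i^{r,K}-y^r)$ and
$h^{r+1}=\frac1N\sum_i\lambda_i^{r+1}$.
\end{algorithmic}
\end{algorithm}

The oracle model is that of~\cite{daiyan}, with the conditioning used in their
proof written out.

\begin{assumption}\label{ass:noise}
Given $\mathcal F_r$, $S^r$, and $x_i^{r,0},\dots,x_i^{r,k}$, the error
$g_i(x_i^{r,k})-\nabla f_i(x_i^{r,k})$ has mean zero and second moment at most
$\sigma^2$.
\end{assumption}

\begin{theorem}[\scaf under \asc]\label{thm:scaf}
Let Assumptions~\ref{ass:smooth}, \ref{ass:asc}, and~\ref{ass:noise} hold, and
let
\[
\eta_g\ge1,\qquad
\tilde\eta\coloneqq K\eta_g\eta_l
\le\min\Bigl\{\frac1{8L},\ \frac{2s}{8sL+5N\mu}\Bigr\}.
\]
Put
$\phi^r\coloneqq\|y^r-x^*\|^2
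+\frac{5\tilde\eta^2}{2s}\sum_{i=1}^N\|\lambda_i^r-\nabla f_i(x^*)\|^2$.
Then, for all $r$,
\[
\Er\phi^{r+1}\le\Bigl(1-\frac{\tilde\eta\mu}2\Bigr)\phi^r
+8\tilde\eta^2\frac{\sigma^2}K .
\]
\end{theorem}

Appendix~\ref{app:scaffold} contains the proof.

\smallskip
\noindent\textbf{Consequences of the recursion.}
Iterating the bound gives, for every $R\ge1$,
\[
\E\|y^R-x^*\|^2\le e^{-\tilde\eta\mu R/2}\phi^0
+\frac{16\tilde\eta\sigma^2}{\mu K}.
\]
If $\sigma=0$, then $y^r\to x^*$ almost surely, and the largest admissible
$\tilde\eta$ gives~\eqref{eq:rounds} for every $\eta_g\ge1$.

\begin{remark}
Theorem~\ref{thm:scaf} contains~\cite[Theorem~6]{daiyan}. That theorem has the
larger noise term $(9+L\tilde\eta)\tilde\eta^2\sigma^2/K$ and the stronger
hypotheses
\[
\tilde\eta\le\min\Bigl\{\frac1{9L},\ \frac{2s}{8\frac{1+K}KsL+5N\mu}\Bigr\},
\qquad
\eta_l\le\sqrt{\frac\mu L}\,\frac1{2L(1+K)} .
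\]
The last hypothesis comes from their drift lemma, which compares each local
gradient with $\nabla f_i(y^r)$, uses nonexpansiveness of the gradient step, and
solves a recursion with ratio $1+1/K$. That route leaves a multiple of
$\|y^r-x^*\|^2$, which strong convexity must absorb. None of these steps occurs
in our proof. For plain averaging ($\eta_g=1$) and exact gradients, this
improves the factor $(L/\mu)^{3/2}+N/s$ in the round count given by their
theorem to $L/\mu+N/s$. The ergodic bound of~\cite{karimireddy}, for strongly
convex $f_i$, is also free of this restriction.
\end{remark}

\section{Conclusions}
\label{sec:conclusion}

The recursions of Dai and Yan for \fdyn and \scaf follow from one inequality,
obtained by bounding the drift and the step through the gradients that the
client actually evaluates. The argument uses effective stepsizes of order at
most $1/L$. It therefore does not settle their question of whether \fdyn has an
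accelerated rate under \asc.

\appendix

\section{Preliminary Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Since $v$ is determined by $I$, the vectors $v,\xi_0,\dots,\xi_{K-1}$ are
pairwise orthogonal in mean square. Splitting $P_j$ into two sums, we use
Cauchy--Schwarz on the first and orthogonality and~\eqref{eq:v} on the second.
For every $j\le K$, this gives
\begin{equation}\label{eq:M}
\Er\|P_j\|^2
\le\frac{2\eta^2}{K^2}\,\Er\biggl[\Bigl\|\sum_{k<j}\nabla f_I(z_k)\Bigr\|^2
+\Bigl\|\sum_{k<j}\xi_k-jv\Bigr\|^2\biggr]
\le M\coloneqq2\eta^2\Bigl(G+\frac{\sigma^2}K+\Lambda\Bigr).
\end{equation}
By hypothesis, $\Er\|z_k-x\|^2\le M$ as well.

Combining the upper bound of~\eqref{eq:textbook} at $u=x$ with its lower bound
at $u=0$ gives, for all $i$ and $z$,
\begin{equation}\label{eq:three}
2\langle\nabla f_i(z),x\rangle
\ge2f_i(x)+\frac1L\|\nabla f_i(z)\|^2-L\|z-x\|^2 .
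\end{equation}
Now $v$ and the $\xi_k$ have mean zero, and
$2\Er f_I(x)=2\bar f(x)\ge\mu\|x\|^2$. Therefore
\begin{align*}
\Er\|x-P_K\|^2
&=\|x\|^2-\frac{2\eta}K\sum_{k<K}\Er\langle\nabla f_I(z_k),x\rangle
+\Er\|P_K\|^2\\
&\le(1-\eta\mu)\|x\|^2-\frac\eta LG+(1+\eta L)M .
\end{align*}
Since $(1+\eta L)M=b(G+\Lambda+\sigma^2/K)$, this is~\eqref{eq:key}.
\end{proof}

The second lemma passes from the random participant to the whole system.

\begin{lemma}[Sampling]\label{lem:sampling}
Suppose round $r$ moves the server point from $x$ to
$x^+=\frac1s\sum_{i\in S^r}u_i$, and that $\lambda_i^{r+1}=\lambda_i^r$ for
$i\notin S^r$. If constants $a,\delta,c$ satisfy
\begin{equation}\label{eq:goal}
\Er\bigl[\|u_I\|^2+a\|\lambda_I^{r+1}\|^2\bigr]
\le(1-\delta)\|x\|^2+a\Bigl(1-\frac{N\delta}s\Bigr)\Lambda+c,
\end{equation}
then
\[
\Er\Bigl[\|x^+\|^2+\frac as\sum_{i=1}^N\|\lambda_i^{r+1}\|^2\Bigr]
\le(1-\delta)\Bigl[\|x\|^2+\frac as\sum_{i=1}^N\|\lambda_i^r\|^2\Bigr]+c .
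\]
\end{lemma}

\begin{proof}
By convexity, $\Er\|x^+\|^2\le\Er\|u_I\|^2$. Each client is inactive with
probability $1-s/N$, so
\[
\frac1s\,\Er\sum_{i=1}^N\|\lambda_i^{r+1}\|^2
=\Er\|\lambda_I^{r+1}\|^2+\Bigl(\frac Ns-1\Bigr)\Lambda .
\]
The claim follows by adding $a(N/s-1)\Lambda$ to both sides of~\eqref{eq:goal}.
\end{proof}

\section{Convergence of \fdyn under \asc}
\label{app:feddyn}

\begin{proof}[Proof of Theorem~\ref{thm:fdyn}]
Put $\eta=1/\gamma$. We verify~\eqref{eq:goal} with $x=x^r$, $u_i=x_i^{r+1}$,
and $a=sA_1$, taking $\delta=\eta\mu/2$ in case~(i) and $\delta=\eta\mu$ in
case~(ii). In both cases the condition on $\gamma$ reads
$1-N\delta/s\ge2(3+\theta_1)(1+\theta_2)\eta L$. It implies $\eta L\le\frac16$
and $a\ge\frac{\eta}{2(1+\theta_2)L}>0$, and therefore
\begin{equation}\label{eq:a}
a\Bigl(1-\frac{N\delta}s\Bigr)\ge3\eta^2 .
\end{equation}

Write $z=z_I^{r+1}$, $g=\nabla f_I(z)$, and $e=x_I^{r+1}-z$. The optimality
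condition $g=\lambda_I^r-\gamma(z-y^r)$ gives
\[
z=x-\eta(g-v),\qquad u_I=z+e,\qquad\lambda_I^{r+1}=g-\gamma e .
\]
Thus Lemma~\ref{lem:key} applies with $K=1$, $z_0=z=x-P_1$, and $\sigma=0$. As
$b\le\frac73\eta^2$ and $(1+\theta_2)a\le\eta/L-3\eta^2\le\eta/L-b$, it yields
\begin{equation}\label{eq:exact}
\Er\bigl[\|z\|^2+(1+\theta_2)a\|g\|^2\bigr]
\le(1-\eta\mu)\|x\|^2+\tfrac73\eta^2\Lambda .
\end{equation}

In case~(ii), $e=0$ and $\theta_2=0$, so~\eqref{eq:a} and~\eqref{eq:exact}
give~\eqref{eq:goal} with $c=0$.

In case~(i), $\delta\le\eta L/2\le\frac1{12}$. Young's inequality and
$(1+\theta_2)a\le\eta/L$ give
\[
\|z+e\|^2\le\frac{\|z\|^2}{1-\delta}+\frac{\|e\|^2}\delta,
\qquad
a\|g-\gamma e\|^2\le(1+\theta_2)a\|g\|^2+\frac\gamma{\theta_2L}\|e\|^2 .
\]
The coefficients of $\|e\|^2$ sum to $A_2$. With $c=A_2(\epsilon^{r+1})^2$, we
obtain from~\eqref{eq:exact}
\[
\Er\bigl[\|u_I\|^2+a\|\lambda_I^{r+1}\|^2\bigr]
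\le\frac{(1-2\delta)\|x\|^2+\frac73\eta^2\Lambda}{1-\delta}+c
\le(1-\delta)\|x\|^2+3\eta^2\Lambda+c .
\]
By~\eqref{eq:a}, this implies~\eqref{eq:goal}.
\end{proof}

\section{Convergence of \scaf under \asc}
\label{app:scaffold}

\begin{proof}[Proof of Theorem~\ref{thm:scaf}]
Put $\eta=\tilde\eta$. We verify~\eqref{eq:goal} with $x=y^r$,
$u_i=x+\eta_g(x_i^{r,K}-x)$, $a=\frac52\eta^2$, and $\delta=\eta\mu/2$. Let
$z_k=x_I^{r,k}$ and $\xi_k=g_I(z_k)-\nabla f_I(z_k)$. By
Assumption~\ref{ass:noise}, the $\xi_k$ are as in Lemma~\ref{lem:key}, and the
$z_k$ have finite second moments because the gradients are Lipschitz. Summing
the local updates gives
\[
z_k=x-P_k/\eta_g,\qquad u_I=x-P_K .
\]
Since $\eta_g\ge1$, Lemma~\ref{lem:key} applies. From $\eta L\le\frac18$ we get
$b\le3\eta^2$ and $\eta/L-b\ge5\eta^2$.

The new control variate is
$\lambda_I^{r+1}=\frac1K\sum_{k<K}(\nabla f_I(z_k)+\xi_k)$. The
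estimate~\eqref{eq:M} with $v$ omitted shows that
$a\,\Er\|\lambda_I^{r+1}\|^2\le5\eta^2(G+\sigma^2/K)$. Together
with~\eqref{eq:key}, this gives
\[
\Er\bigl[\|u_I\|^2+a\|\lambda_I^{r+1}\|^2\bigr]
\le(1-\eta\mu)\|x\|^2+b\Lambda+8\eta^2\frac{\sigma^2}K .
\]
Finally, $b\le a(1-N\delta/s)$ is equivalent to the hypothesis
$\eta(8sL+5N\mu)\le2s$. Hence~\eqref{eq:goal} holds with $c=8\eta^2\sigma^2/K$.
\end{proof}

\end{document}
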